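# On the series for the finite size correction to the random matching problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parisi and Ratiéville wrote the replica prediction for the $1/N$ correction to the non bipartite random matching problem in terms of a series $\sum_{p\text{ odd}}I_p/p$, and evaluated the integrals $I_p$ for $p\le4$. We give a finite formula for every $I_p$ and prove that it is a rational combination of multiple zeta values of weight $p+1$. Ordinary zeta values suffice up to $p=6$, and the double sum $\zeta(3,5)$ enters at $p=7$. We also prove a limit on what can be summed: the function $\sum_{p\text{ odd}}I_pz^p/p$ satisfies no algebraic differential equation, even with arbitrary meromorphic functions on $\mathbb C$ as coefficients. Its value at $z=1$ lies between $0.5617$ and $0.5683$.

## 1 Introduction

Give the links between $2N$ points independent lengths, uniform on $[0,1]$. The mean length of the shortest perfect matching tends to $\pi^2/12$ [1, 2]. Refining a replica computation of Mézard and Parisi [3], Parisi and Ratiéville [4] predicted

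$$\overline L_{min}=\frac{\pi^2}{12}+\frac1N\Big(S(1)-\frac{\zeta(3)}2\Big)+o\Big(\frac1N\Big),\tag{1}$$

where, with $\Theta$ the Heaviside function and $x_{p+1}=x_1$,

$$S(z)=\sum_{p\text{ odd}}\frac{I_p}{p}z^p,\qquad I_p=\int_1^\infty\frac{dC}{2C}\int_{(0,\infty)^p}\prod_{i=1}^p\frac{\Theta(1-x_ix_{i+1})\,dx_i}{x_i+C}.\tag{2}$$

They found

$$I_1=\frac{\zeta(2)}4,\quad I_2=\frac{\zeta(3)}2,\quad I_3=\frac{3\zeta(4)}{16},\quad I_4=4\zeta(5)-2\zeta(2)\zeta(3).\tag{3}$$

They also estimated $I_5\approx0.137098$ and deduced $S(1)>0.506298$. Two questions were left open: to compute $I_p$ for general $p$, and to sum the series.

The series has since been interpreted as a sum over odd cycles [5, 6, 7]. Lucibello, Parisi and Sicuro [5] argued that its terms decay as $p^{-2}$. Parisi, Perrupato and Sicuro [7] matched the terms $p=3,5$ numerically with the cost of cycles in random regular graphs. We know of no exact evaluation beyond (3).

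Recall that a multiple zeta value (MZV) of weight $k_1+\dots+k_d$ is a sum $\zeta(k_1,\dots,k_d)=\sum_{0<n_1<\dots<n_d}n_1^{-k_1}\cdots n_d^{-k_d}$ with $k_d\ge2$. We prove three results.

**(i)** *For every $p\ge1$, $I_p$ is given by the finite formula (15) and is a rational linear combination of MZVs of weight $p+1$. In particular*

$$I_5=\frac54\zeta(3)^2-\frac{\pi^6}{576},\qquad I_6=3\zeta(3)\zeta(4)-\frac{15}4\zeta(7),\tag{4}$$

*and, for some rational number $c$,*

$$\frac47I_7=-14\,\zeta(3,5)-33\,\zeta(3)\zeta(5)+9\,\zeta(2)\zeta(3)^2+c\,\pi^8.\tag{5}$$

**(ii)** *There is no nonzero polynomial $\mathcal P$, with coefficients meromorphic on $\mathbb C$, such that $\mathcal P(S,S',\dots,S^{(m)})=0$.*

**(iii)** *For odd $p\ge5$,*

$$\frac3{4p}-\frac3{4p^2}-2^{-p}\le I_p\le\frac3{4p}.\tag{6}$$

*Consequently $0.5617<S(1)<0.5683$.*

These statements show how far [4] can be improved. By (4) and (5), the list (3) continues in ordinary zeta values up to $p=6$. It continues to $p=7$ only if $\zeta(3,5)$ is a rational polynomial in zeta values, which is conjectured to be false. By (ii), the odd $I_p$ obey no linear recurrence with polynomial coefficients. Nor can $S(z)$ be built from $\Gamma$, $\zeta$ or any other meromorphic functions by finitely many algebraic operations, exponentials, logarithms and primitives. By (iii), $I_p\sim3/(4p)$ along odd $p$, which corrects the equivalent $1/p$ quoted in [7, eq. (7b)].

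Our results concern the series (2), and we neither use nor prove (1). Statement (ii) is about the function $S(z)$. It does not exclude a closed form for the single number $S(1)$.

Section 2 proves (i). An isomonodromic deformation expresses $I_p$ through MZVs and Hoffman's multiple $t$-values [8], the analogous sums over odd integers. Murakami [9] showed that a $t$-value whose indices are all at least 2 is a combination of MZVs; see [10, 11, 12] for extensions. For odd $p\ge5$ our $t$-values contain indices 1, so his theorem does not apply. We use the same descent criterion [13], together with a geometric property of the traces. Section 3 proves (ii) and (iii) by a spectral analysis. The longer computations are in the appendix.

## 2 Terms of the series

### 2.1 The determinant

Put $r=1/C=e^{-2t}$ and

$$a(x)=\frac r{1+rx},\qquad b(x)=\frac{a(1/x)}{x^2}=\frac r{x(x+r)}.$$

Let $H_t$ be the Hilbert–Schmidt operator with kernel $\Theta(1-xx')$ on $L^2((0,\infty),a\,dx)$. Let $T_p(r)$ be the inner integral in (2). Then $I_p=\int_0^\infty T_p\,dt$, and $T_p=\operatorname{Tr}H_t^p$ for $p\ge2$. Decomposing permutations into cycles gives the Fredholm expansion

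$$D(z):=\exp\Big(-\sum_{p\ge1}\frac{T_p}pz^p\Big)=\sum_{n\ge0}(-z)^n\int_{x_1<\dots<x_n}\det\big[\Theta(1-x_ix_j)\big]\prod_i a(x_i)\,dx_i .$$

The rows of this matrix are indicators of nested initial segments. So the determinant vanishes unless row $i$ has exactly $n+1-i$ ones, in which case it equals $(-1)^{n(n-1)/2}$. Up to a null set, this condition reads $x_1<1/x_n<x_2<1/x_{n-1}<\dots<1$. The integral therefore equals $(-1)^{n(n-1)/2}d_n$, where

$$d_n=\int_{0<s_1<\dots<s_n<1}a(s_1)\,b(s_2)\,a(s_3)\cdots ds_1\cdots ds_n.\tag{7}$$

These are the Picard iterates of the system

$$f'=-zb\,g,\qquad g'=za\,f,\qquad f(0)=1,\quad g(0)=0.\tag{8}$$

The iteration converges for all $z$. Indeed $a\le r$ and $b\le1/x$, so the coefficient of $z^{2n}$ in $f(x)$ is at most $(rx)^n/n!^2$ in absolute value. Hence

$$D(\pm z)=f(1)\mp g(1).\tag{9}$$

Eliminating $g$ gives the Heun equation $(1+rx)\,(x(x+r)f')'+z^2r^2f=0$.

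### 2.2 A formula for every $I_p$

In the rest of this section $z$ is a formal variable. We write $0,1,\eta,\theta$ for the forms

$$\omega_0=\frac{2\,d\rho}\rho,\qquad\omega_1=\frac{2\rho\,d\rho}{1-\rho^2},\qquad\eta=\frac{d\rho}{1+\rho},\qquad\theta=\eta+\frac{\omega_1}2=\frac{d\rho}{1-\rho^2}.$$

Let $w=w_1\cdots w_n$ be a word in these letters, and let $r<1$. As $\rho\to0$, the integral of $w_1(\rho_1)\cdots w_n(\rho_n)$ over $\rho<\rho_1<\dots<\rho_n<r$ is a polynomial in $\ln\rho$, up to $O(\rho|\ln\rho|^n)$. We call its constant term $[w]$. If $w$ ends in $0$, we write $Z(w)$ for the value of $[w]$ at $r=1$. Both notations are extended linearly.

If $w$ contains only $0$ and $1$, the variable $\rho^2$ turns $Z(w)$ into a regularized MZV of weight $n$. Expanding in powers of $\rho$ also gives

$$Z(\theta0^{k_1-1}10^{k_2-1}\cdots10^{k_d-1})=2^{k_1+\dots+k_d-1}\,t(k_1,\dots,k_d),$$

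where $t(k_1,\dots,k_d)$ is the sum defining $\zeta(k_1,\dots,k_d)$ restricted to odd $n_i$.

Let $J=\operatorname{diag}(1,-1)$. For two vectors $\psi,\chi$ with two components each, set

$$h=z\chi_1\chi_2,\qquad\delta=\tfrac z2(\psi_1\chi_2-\psi_2\chi_1),\qquad\kappa=\tfrac z2(\psi_1\chi_2+\psi_2\chi_1).$$

Consider the following flow on $0<\rho\le r$, started at $\rho=r$ from the point $o$ where $\psi=\chi=(1,1)^T$:

$$d\psi=\tfrac12\delta\chi\,\omega_0,\qquad d\chi=\tfrac12\delta\psi\,\omega_0-hJ\chi\,\omega_1.\tag{10}$$

It preserves the relation $\psi_1\psi_2=\chi_1\chi_2$, and it implies

$$dh=\delta\kappa\,\omega_0,\qquad d\delta=h\kappa\,\omega_1,\qquad d\kappa=h\delta\,(\omega_0+\omega_1),\tag{11}$$

with $(h,\delta,\kappa)=(z,0,z)$ at $o$. This is the time dependent Euler top, a known form of a Painlevé VI equation [14].

Define vector fields $X_0,X_1$ by $d\Phi=(X_0\Phi)\,\omega_0+(X_1\Phi)\,\omega_1$ for functions $\Phi(\psi,\chi)$. Let $\Phi^*$ be the constant term of $\Phi$ as $\rho\to0$, taken order by order in $z$. Picard iteration from $\rho=r$ gives

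$$\Phi^*=\sum_{n\ge0}(-1)^n\sum_{w\in\{0,1\}^n}(X_{w_n}\cdots X_{w_1}\Phi)(o)\;[w].\tag{12}$$

With $\gamma(\delta)=\Gamma(1+2\delta)/\Gamma(1+\delta)^2$, we prove in appendix A.1 that

$$D(-z)=\exp\Big(\int_0^rh\,\eta\Big)\cdot\frac12\sum_\pm\gamma(\pm\delta^*)\,(\psi_1^*\pm\chi_1^*).\tag{13}$$

Each $X_i$ carries one factor $z$, and so does $\delta$. The coefficient of $\delta^n$ in $\gamma$ is a rational polynomial in zeta values of weight $n$. We take the logarithm of (13) and expand products of brackets by the shuffle rule. This gives

$$\frac{T_p}p=[\eta W_p]+\sum_{|w|\le p}c_{p,w}[w],\qquad W_p=z^{-p}\sum_{|w|=p-1}(X_{w_{p-1}}\cdots X_{w_1}h)(o)\;w.\tag{14}$$

Both sums run over words in $0,1$. The constant $c_{p,w}$, read off from (12) and (13), is a rational polynomial in zeta values of weight $p-|w|$. By (11), $W_p$ has integer coefficients. It vanishes for even $p$, because $h$ is odd in $z$. Since $I_p=\frac14\int_0^1T_p\,\omega_0$, we obtain

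$$I_p=\frac p4\Big(Z(\eta W_p0)+\sum_{|w|\le p}c_{p,w}\,Z(w0)\Big).\tag{15}$$

### 2.3 Reduction to multiple zeta values

As $\eta=\theta-\omega_1/2$, it remains to show that $Z(\theta W_p0)$ is a combination of MZVs. We first state the four facts that we take from the theory of mixed Tate motives.

On $\mathbb P^1\setminus\{0,\pm1,\infty\}$ choose as base points the tangent vectors $1$ at $\rho=0$ and $-1/2$ at $\rho=1$. The map $\rho\mapsto\rho^2$ sends them to the usual base points of $\mathbb P^1\setminus\{0,1,\infty\}$. Let $\Pi_{00}$ and $\Pi_{01}$ be the motivic spaces of paths from $0$ to $0$ and from $0$ to $1$. In the de Rham realization, functions on either space are rational combinations of words in $0,1,\theta$. We view them as linear forms on the free algebra in the dual letters $e_0,e_1,e_\theta$.

**(a)** [15, §§2, 4, 5] Both spaces are mixed Tate over $\mathbb Z[1/2]$. The graded Lie algebra $\mathfrak u$ of this category is free on generators $\sigma_1,\sigma_3,\sigma_5,\dots$, with $\sigma_n$ of degree $n$. The ideal $\mathfrak k$ generated by $\sigma_1$ acts as zero on mixed Tate motives over $\mathbb Z$.

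**(b)** [15, §5] An element $\sigma\in\mathfrak u$ acts on $\Pi_{00}$ by a derivation $\partial_\sigma$, and on $\Pi_{01}$ by $\sigma\cdot u=\partial_\sigma u+uG$. Here $G$ is a Lie polynomial depending on $\sigma$, and

$$\partial_\sigma e_0=0,\quad\partial_\sigma(e_1+\tfrac12e_\theta)=[G,e_1+\tfrac12e_\theta],\quad\partial_\sigma(e_1-\tfrac12e_\theta)=[\bar G,e_1-\tfrac12e_\theta],\tag{16}$$

where $\bar G$ is obtained from $G$ by $e_\theta\mapsto-e_\theta$. Setting $e_\theta=0$ gives the action for $\mathbb P^1\setminus\{0,1,\infty\}$, which is zero when $\sigma\in\mathfrak k$.

**(c)** (Glanois' criterion [13], based on [16].) Let $M$ be a graded space of combinations of convergent words. Suppose that $M$ is stable under the transposed action of $\mathfrak u$ on $\Pi_{01}$ and is killed by $\sigma_1$. Then $Z$ maps its elements of length $n$ to rational combinations of MZVs of weight $n$.

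**(d)** [15, §4; 17, §6] Let $Y\cong M_{0,5}$ be the surface $\xi_1\xi_2(1+\xi_1)(1+\xi_2)(1-\xi_1\xi_2)\ne0$. Its motivic fundamental group, based at the origin with tangent vector $(1,1)$, is mixed Tate over $\mathbb Z$. The diagonal map $\rho\mapsto(\rho,\rho)$ respects base points, so it induces a morphism of motives by [15, 2.14].

**Step 1: $\theta W_p$ is killed by $\mathfrak k$, for the action on $\Pi_{00}$.**

In (7), replace $r$ by $\xi_1$ in $a$ and by $\xi_2$ in $b$. Then $d_n$ is a combination of hyperlogarithms with marked points $0,1,-1/\xi_1,-\xi_2$. The differential of a hyperlogarithm is an integer combination of shorter ones, multiplied by logarithmic differentials of differences of marked points. These differences are invertible on $Y$. Thus $d_n$ is a homotopy invariant iterated integral on $Y$, whose part of maximal length $n$ has rational coefficients. The same holds for $T_p$, which is a weighted homogeneous polynomial in the $d_n$.

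The functions $[w]$, for $w$ a word in $0,1,\theta$, are linearly independent over $\mathbb C$. So the part of length $p$ in (14) is pulled back from $Y$ along the diagonal, and by (a) and (d) it is killed by $\mathfrak k$. It differs from $\theta W_p$ by words in $0,1$ only, and these are killed by $\mathfrak k$ by (b).

**Step 2: the action on words with a single, initial $\theta$.**

Let $\mathcal J$ be the span of the monomials containing $e_\theta$ in a position other than the first. It is a two-sided ideal. It is stable under $\partial_\sigma$, since every monomial of $\partial_\sigma e_\theta$ contains $e_\theta$. We work modulo $\mathcal J$.

Write $G\equiv G_0+e_\theta G_1$, with $G_0,G_1\in\mathcal A=\mathbb Q\langle e_0,e_1\rangle$. Then (16) gives

$$\partial_\sigma e_1\equiv[G_0,e_1],\qquad\partial_\sigma e_\theta\equiv2e_\theta G_1e_1-e_\theta G_0 .$$

Let $\partial'$ be the derivation of $\mathcal A$ with $\partial'e_0=[e_0,G_0]$ and $\partial'e_1=0$. For a monomial $u\in\mathcal A$ we get

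$$\sigma\cdot(e_\theta u)\equiv e_\theta\,(2G_1e_1u+\partial'u),\qquad\sigma\cdot u\equiv G_0u+\partial'u\quad(\text{the latter for }u\ne1).\tag{17}$$

If $\sigma\in\mathfrak k$ then $G_0=0$, so that

$$\sigma\cdot(e_\theta u)\equiv\partial_\sigma(e_\theta u)\equiv2e_\theta G_1e_1u.\tag{18}$$

Let $\mathcal R=\mathfrak k\cdot(e_\theta\mathcal A)$ be the span of the elements (18). By step 1, $\theta W_p$ vanishes on $\mathcal R$.

It follows that $\theta W_p0$ vanishes on $\mathcal R$ too. If $u=u'e_0$, its value on $e_\theta G_1e_1u$ is the value of $\theta W_p$ on $e_\theta G_1e_1u'$, which is zero. Otherwise every monomial of $e_\theta G_1e_1u$ ends in $e_1$, and the value is again zero.

**Step 3: descent.**

Modulo $\mathcal J$, the following three spaces are stable under the action on $\Pi_{01}$:

- the span of the nonempty monomials of $\mathcal A$, by (17);
- $\mathbb Qe_\theta+e_\theta\mathcal Ae_1$, by (17) and $\partial'e_1=0$;
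- $\mathcal R$, because $e_\theta\mathcal A$ is stable and $\mathfrak k$ is an ideal.

Let $M$ be the annihilator of these three spaces and of $\mathcal J$. It is graded and stable under $\mathfrak u$. Its elements are combinations of the empty word and of convergent words $\theta w0$. It contains $\theta W_p0$ by step 2.

By (17) and (18), $\sigma_1$ sends every nonempty monomial into $\mathcal J+\mathcal R$. It sends $1$ to an element of degree one. As $M$ vanishes on all of these, $\sigma_1$ kills $M$. By (c), $Z(\theta W_p0)$ is a rational combination of MZVs of weight $p+1$.

This proves the general statement in (i). The values (4) and (5) are computed in appendix A.2.

## 3 Sum of the series

By (9), for $0\le z\le1$ the series is a single integral of Heun functions:

$$S(z)=\frac12\int_0^\infty dt\,\ln\frac{f(1)+g(1)}{f(1)-g(1)}.$$

To prove (ii) we show that the analytic continuations of $S$ span a space of infinite dimension.

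### 3.1 The spectrum

Let $z>0$, and let $t$ be any real number. Write $f+ig=Re^{i\varphi}$ with $\varphi(0)=0$. Differentiating (8) with respect to its parameters gives, at $x=1$,

$$R^2\,\partial_z\varphi=\int_0^1(af^2+bg^2)\,dx>0,\qquad R^2\,\partial_r\varphi=z\int_0^1(f^2\partial_ra+g^2\partial_rb)\,dx>0.$$

In appendix B.1 we check Weyl's law in the following form. For fixed $r$ and $z\to\infty$,

$$\varphi(1)=zL(r)+O(\ln z),\qquad L(r)=\int_0^1\sqrt{ab}\;dx.\tag{19}$$

So for each $k\ge1$ the equation $\varphi(1)=(2k-1)\pi/4$ has a unique root $z_k(t)$. This root is analytic in $t$, with $z_k'>0$. The zeros of $D$ are the inverse eigenvalues of $H_t$. By (9), the nonzero eigenvalues are therefore simple and equal to

$$\lambda_k=\frac{(-1)^{k-1}}{z_k(t)},\qquad k=1,2,\dots$$

In appendix B.1 we also check that $z_k(0)=k$, in agreement with [4]. In appendix B.2 we show that for $t\ge0$

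$$e^{-4t/3-8t^2/9}\le\lambda_1\le e^{-4t/3},\tag{20}$$

and we deduce (iii).

Let $t_k(z)$ be the inverse function of $z_k(t)$. By (20), $z_k\to\infty$ as $t\to\infty$, so $t_k$ is holomorphic in a neighbourhood of $[k,\infty)$. For odd $p\ge3$,

$$\frac{I_p}p=\sum_k\frac{(-1)^{k-1}}p\int_0^\infty\frac{dt}{z_k^p}=\int_1^\infty\frac{\nu(s)\,ds}{s^{p+1}},\qquad\nu(s)=\sum_{k<s}(-1)^{k-1}t_k(s).$$

The sum over $k$ converges absolutely because $I_2<\infty$. Since $t_1>t_2>\cdots$, we have $0\le\nu\le t_1\le\frac34\ln s$. Hence

$$S(z)=I_1z+\int_1^\infty\frac{z^3\,\nu(s)\,ds}{s^2(s^2-z^2)}.\tag{21}$$

This continues $S$ to the upper half plane, and from there across each interval $(k,k+1)$. Call this branch $S_+$. Near $z=k$, (21) gives

$$S_+(z)=\frac{(-1)^k}2\,t_k(z)\ln(k-z)+\text{a holomorphic function}.\tag{22}$$

### 3.2 The functions $t_k$ span a space of infinite dimension

We regard the $t_k$ as germs at $+\infty$. By analyticity, a linear relation among finitely many of them holds on the whole half line where they are all defined.

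The function $L$ is analytic, with $L'>0$ and $L(1)=\pi/2$. As $r\to0$, $L(r)=r\,(\ln(1/r)+O(1))$. For $s>0$ define $\tau(s)$ by $L(e^{-2\tau})=\frac\pi2e^{-s}$. Then $\tau$ is analytic, and

$$2\tau(s)=s+\ln s+O(1)\qquad(s\to\infty).\tag{23}$$

By (19), $z_k(t)/k\to\pi/(2L(r))$ as $k\to\infty$. Since each $z_k$ is increasing, it follows that

$$t_k(z)\to\tau(s)\qquad\text{when }k\to\infty\text{ and }z/k\to e^s.\tag{24}$$

Suppose that the $t_k$ span a space of finite dimension $m$. Take any positive numbers $s_0,\dots,s_m$ and $s'_0,\dots,s'_m$, and set $k_i=\lfloor ne^{-s_i}\rfloor$. For large $n$ the matrix with entries $t_{k_i}(ne^{s'_j})$ is singular. Letting $n\to\infty$ and using (24), we get

$$\det\big[\tau(s_i+s_j')\big]_{0\le i,j\le m}=0.$$

The translates of $\tau$ therefore span a space of dimension at most $m$. This space also contains their derivatives. So $\tau$ solves a linear differential equation with constant coefficients, and $2\tau(s)-s$ is an exponential polynomial.

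An exponential polynomial which is $o(s)$ at $+\infty$ is bounded there. Indeed its dominant part is $s^je^{\alpha s}$ times a nonzero trigonometric sum, and such a sum does not tend to zero. This contradicts (23).

### 3.3 Proof of (ii)

Suppose that $\mathcal P(S,\dots,S^{(m)})=0$ with $\mathcal P\ne0$. By section 3.2 we can choose $k_0<\dots<k_m$ such that $t_{k_0},\dots,t_{k_m}$ are linearly independent. Pick a real non integer $z_0>k_m$ at which their Wronskian is nonzero, and at which the coefficients of $\mathcal P$ are finite and not all zero.

Continue $S$ to $z_0$ along the upper side of the real axis, turning any chosen number of times around each $k_j$ on the way. The functions $t_{k_i}$ acquired at earlier points are holomorphic at the later ones. By (22) we reach in this way every germ

$$S_++i\pi\sum_{j=0}^mn_j\,t_{k_j},\qquad(n_0,\dots,n_m)\in\mathbb Z^{m+1}.$$

All these germs satisfy the same equation, because the coefficients of $\mathcal P$ are single valued.

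The derivatives of orders $0,\dots,m$ of such a germ at $z_0$ are the image of $(n_0,\dots,n_m)$ under an affine map of $\mathbb C^{m+1}$. This map is invertible, by the condition on the Wronskian. A polynomial vanishing on $\mathbb Z^{m+1}$ is zero. So all coefficients of $\mathcal P$ vanish at $z_0$, a contradiction.

## 4 Conclusion

Every term of the series of [4] can be computed, and it is always a combination of multiple zeta values. Alternating constants such as $\ln2$, which the odd cycles might have produced, are never needed. The generating function is a quadrature of Heun functions over their modulus, and it satisfies no algebraic differential equation over the meromorphic functions.

By (6), stopping the series at order $p$ leaves an error equivalent to $3/(8p)$. By (iii), the coefficient of $1/N$ in (1) lies between $-0.0393$ and $-0.0327$. This interval is contained in the Monte Carlo range $-0.0346\pm0.0066$ of [4], and it excludes their Padé estimate $-0.076$. The arithmetic nature of $S(1)$ remains open.

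## APPENDIX

## A Terms of the series

### A.1 Proof of (13)

We use Schlesinger's method of deforming a linear system at constant monodromy. All statements hold order by order in $z$.

For a column vector $v$, let $v^\perp$ be the row $(v_2,-v_1)$. Along the flow (10), set

$$P=-\tfrac z2\,\psi\psi^\perp,\qquad Q=\tfrac z2\,\chi\chi^\perp,\qquad\bar Q=JQJ.$$

These matrices are traceless, and

$$P\psi=Q\chi=0,\quad P\chi=\delta\psi,\quad Q\psi=\delta\chi,\quad\bar Q\chi=hJ\chi,\quad Q+\bar Q=hJ.$$

The relation $\psi_1\psi_2=\chi_1\chi_2$ gives $JPJ=-P-Q-\bar Q$. From (10) we obtain

$$\partial_\rho P=\frac{[Q,P]}\rho,\qquad\partial_\rho Q=\frac{[P,Q]}\rho+\frac{2\rho\,[Q,\bar Q]}{1-\rho^2},\qquad\partial_\rho\bar Q=-\frac{[P,\bar Q]}\rho-\frac{(1+\rho^2)[Q,\bar Q]}{\rho(1-\rho^2)}.\tag{25}$$

The third equation is the second one conjugated by $J$. Now put

$$A=\frac Px+\frac Q{x+\rho}+\frac{\rho\,\bar Q}{1+\rho x},\qquad B=\frac Q{x+\rho}+\frac{x\,\bar Q}{1+\rho x}.$$

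As a function of $x$, the matrix $\partial_\rho A-\partial_xB+[A,B]$ vanishes at infinity and has at most simple poles at $0,-\rho,-1/\rho$. The equations (25) say that its three residues vanish. It is therefore zero.

Since $P\psi=0$, the system $\partial_x\Psi=A\Psi$ has a unique solution analytic at $x=0$ with $\Psi(0,\rho)=\psi$. The vector $\partial_\rho\Psi-B\Psi$ solves the same system, and it vanishes at $x=0$ by (10). It is therefore zero. At $x=1$ we have $B=hJ/(1+\rho)$, so

$$\Psi(1,r)=\exp\Big(J\int_0^rh\,\eta\Big)\lim_{\rho\to0}\Psi(1,\rho),\tag{26}$$

and in particular the limit exists. At $\rho=r$ the system is (8), written for $\Psi=(f+g,f-g)^T$. Thus $\Psi_1(1,r)=D(-z)$.

To find the limit, drop the last term of $A$. The solution becomes $\Psi^0=\alpha\psi+\beta\chi$, where

$$\alpha'=\frac{\delta\beta}x,\qquad\beta'=\frac{\delta\alpha}{x+\rho},\qquad\alpha(0)=1,\quad\beta(0)=0.$$

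Hence $\alpha={}_2F_1(\delta,-\delta;1;-x/\rho)$.

Write $\ell$ for a power of $|\ln\rho|$ depending on the order in $z$. On $0<x\le1$ we have $\Psi^0=O(\ell)$ and $A=O(\ell/x)$. The difference $E=\Psi-\Psi^0$ satisfies

$$E'=AE+\frac{\rho\,\bar Q\Psi^0}{1+\rho x},\qquad E(0)=0.$$

Since $A$ carries a factor $z$, induction on the order gives $E=O(\rho x\ell)$.

At $x=1$, the connection formula for ${}_2F_1$ at infinity gives $\alpha\pm\beta=\gamma(\pm\delta)\rho^{\mp\delta}+O(\rho\ell)$. Therefore

$$\Psi(1,\rho)=\frac12\sum_\pm\gamma(\pm\delta)\,\rho^{\mp\delta}\,(\psi\pm\chi)+O(\rho\ell).$$

Each coefficient is a polynomial in $\ln\rho$ up to $O(\rho\ell)$, and it has a limit. The limit is thus its constant term. Inserting this in (26) gives (13).

### A.2 Computation of $I_5$, $I_6$ and $I_7$

We have $\delta^*=O(z^2)$, $\chi_1/\psi_1=(\kappa-\delta)/h$ and $\gamma(\delta)=1+\zeta(2)\delta^2-2\zeta(3)\delta^3+O(\delta^4)$. So (13) gives

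$$\ln D(-z)=\int_0^rh\,\eta+\Big(\ln\psi_1+\zeta(2)\delta^2-2\zeta(3)\big(\delta^3-\delta^4/h\big)\Big)^*+O(z^8).$$

Here $X_0\ln\psi_1=\delta(\kappa-\delta)/(2h)$ and $X_1\ln\psi_1=0$, so (11) and (12) determine every term. Define the combinations of words

$$\begin{aligned}
U&=011+101+111,\qquad V_3=2\cdot011+3\cdot101+4\cdot111,\\
V_5&=6\cdot00111+12\cdot01011+10\cdot01101+8\cdot01111+18\cdot10011\\
&\quad+15\cdot10101+24\cdot10111+24\cdot11011+20\cdot11101+16\cdot11111,\\
V_5'&=12\cdot01111-9\cdot10111-18\cdot11011-15\cdot11101-60\cdot11111.
\end{aligned}$$

One finds $T_1=[\eta]$, $T_2=-[01]$ and

$$\begin{aligned}
T_3/3&=[(\eta0+01)1],\\
T_4/4&=-[0101]-2[0111]-2\zeta(2)[11],\\
T_5/5&=[(\eta0+01)V_3]-3[00111],\\
T_6/6&=12[001111]-4[010U]-8[011U]-8\zeta(2)[1U]-12\zeta(3)[111],\\
T_7/7&=[(\eta0+01)V_5]+[00V_5']+48\zeta(3)[1111].
\end{aligned}$$

To apply (15), we remove initial zeros by the shuffle rule and use the known reductions of MZVs of weight at most 7 [18]. For $p\le4$ this reproduces (3).

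**The case $p=5$.** Hoffman's table [8], where the indices are in the opposite order, gives

$$Z(\theta0V_30)=32\,\big(2t(3,1,2)+3t(2,2,2)+4t(2,1,1,2)\big)=\tfrac72\zeta(3)^2+\tfrac{297}{32}\zeta(6).$$

The words in $0,1$ contribute $-\frac52\zeta(3)^2-\frac{339}{32}\zeta(6)$. Thus $\frac45I_5=\zeta(3)^2-\frac{21}{16}\zeta(6)$. This gives $I_5=0.137097\ldots$, which agrees with the numerical integration in [4] to within $10^{-6}$.

**The case $p=6$.** In terms of $\zeta(7)$, $\zeta(2)\zeta(5)$ and $\zeta(3)\zeta(4)$, the first three terms of $T_6/6$ contribute the coefficients $(-24,24,-3)$, $(-4,-4,21)$ and $(\frac{51}2,-20,16)$. The last two together contribute $(0,0,-32)$. So $\frac23I_6=2\zeta(3)\zeta(4)-\frac52\zeta(7)$.

**The case $p=7$.** We use Brown's decomposition method [19]. Let $K$ be the expression (15) for $\frac47I_7$, read as a motivic period. By section 2.3 it is a motivic MZV. Normalize $\sigma_n\zeta(n)=1$. The coefficient of a monomial in the polynomial $G$ attached to $\sigma_n$ is then $\sigma_nZ(w)$, where $w$ is the dual word, regularized if necessary. Only reductions of weight at most 5 are needed, and these hold motivically [9, 10, 19].

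By (b), a word ending in $0$ with no $\theta$ after its first letter vanishes on $\sigma\cdot(ue_1)$. Moreover

$$\sigma\cdot(ue_0)=(\partial_\sigma u)\,e_0+u\,e_0G.\tag{27}$$

Substitution in (16) shows that the transposes of $\partial_{\sigma_3}$ and $\partial_{\sigma_5}$ send the length 7 part of $T_7/7$ to $-48\cdot1111$ and to $0$ respectively. The former cancels $\sigma_3$ applied to the last term of $K$, which is $48\zeta(3)Z(11110)=48\zeta(3)\zeta(5)$. The second term of (27) removes a suffix. What remains is

$$\begin{aligned}
\sigma_3K&=Z\big((\eta0+01)(12\cdot01+18\cdot10+24\cdot11)0\big)-18\,Z(00110)=18\zeta(2)\zeta(3)-33\zeta(5),\\
\sigma_5K&=-11\,Z(\eta00+010)+48\zeta(3)=37\zeta(3).
\end{aligned}$$

Now $\sigma_3\zeta(3,5)=0$ and $\sigma_5\zeta(3,5)=-5\zeta(3)$. A motivic MZV of weight 8 killed by $\sigma_3$ and $\sigma_5$ is a rational multiple of $\zeta(8)$ [16, 19]. This gives (5).

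## B Sum of the series

### B.1 Weyl's law and the spectrum at $t=0$

Let $\tilde\varphi$ be the continuous argument of $\sqrt a\,f+i\sqrt b\,g$. It lies in the same quadrant as $\varphi$, and by (8)

$$\tilde\varphi'=z\sqrt{ab}+\tfrac14\big(\ln(b/a)\big)'\sin2\tilde\varphi=z\sqrt{ab}+O(1/x).$$

Let $x_0=1/(2rz^2)$. The bound following (8) gives $f>0$ on $[0,x_0]$, so $\tilde\varphi(x_0)=O(1)$. Also $z\int_0^{x_0}\sqrt{ab}\,dx=O(1)$. Integrating from $x_0$ to $1$ proves (19).

By (8), $f(x)f(1/x)-g(x)g(1/x)$ does not depend on $x$. At $r=1$ the Heun equation is hypergeometric, with solution $f={}_2F_1(z,-z;1;x/(1+x))$. In particular $f$ is bounded and $g=O(\ln x)$ at infinity. Comparing $x=1$ with $x\to\infty$ gives

$$D(z)D(-z)=f(\infty)=\frac{\sin\pi z}{\pi z}.$$

Hence $z_k(0)=k$.

### B.2 Proof of (20) and (iii)

Put $q=r^2=e^{-4t}$ and $y=rx$. The operator becomes $(H_tu)(y)=\int_0^{q/y}u(y')\,dy'/(1+y')$, acting on $L^2(dy/(1+y))$.

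For the upper bound take $u(y)=(y+q)^{-2/3}(1+y)^{-1/3}$. With $v=(y+q)/(q(1+y))$,

$$\frac d{dy}\,u(q/y)=q^{-1/3}\;\frac{2v^{1/3}+v^{-2/3}}3\;\frac{u(y)}{1+y}\ \ge\ q^{-1/3}\,\frac{u(y)}{1+y},$$

by the inequality of arithmetic and geometric means. Integrating gives $H_tu\le q^{1/3}u$. Schur's test then gives $\lambda_1\le q^{1/3}$.

For the lower bound take $u(y)=q(1+y)/(y+q)^2$. Then $H_tu=1/(1+y)$, so $\|H_tu\|^2=1/2$, while $\|u\|^2=(2+q)/(6q)$. Hence $\lambda_1^2\ge3q/(2+q)$. For $t\ge0$ the second derivative of $\ln(2+e^{-4t})$ is at most $32/9$, so

$$\ln\frac{2+q}3\le-\frac{4t}3+\frac{16t^2}9.$$

This proves (20). Integrating it, and using $e^{-x}\ge1-x$, we get

$$\frac3{4p}-\frac3{4p^2}\le\int_0^\infty\lambda_1^p\,dt\le\frac3{4p}.$$

In particular $\int_0^\infty\lambda_2^4\,dt\le I_4-9/64<1/16$. Since $|\lambda_2|\le1/2$, it follows that $\int_0^\infty|\lambda_2|^p\,dt\le2^{-p}$ for $p\ge4$.

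For odd $p\ge3$ the series $T_p=\sum_k\lambda_k^p$ alternates with decreasing terms, so $\lambda_1^p-|\lambda_2|^p\le T_p\le\lambda_1^p$. This proves (6).

Finally $I_1+I_3/3+I_5/5=0.506298\ldots$, and sums over odd $p\ge7$ give

$$\frac34\sum p^{-2}=0.061942\ldots,\qquad\frac34\sum p^{-3}=0.005072\ldots,\qquad\sum\frac{2^{-p}}p=0.001389\ldots$$

Hence $0.5617<S(1)<0.5683$.
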